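# How Much Memory Does a Generalized Regular PSR Need? A Doubly Logarithmic Law in the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-memory policies in generalized regular predictive state representations (PSRs), the class that Zhong et al. (2022) showed to have low generalized eluder coefficient. For a one-step $\alpha$-generalized regular PSR with rank $d$ and horizon $H$, we prove that some $\varepsilon$-optimal policy reads only the last
$$O\big(\alpha^{-1}\log\log d+\alpha^{-2}\log(H/\varepsilon)\big)$$
observations and actions. We also prove a lower bound that matches up to an absolute constant in all four parameters, for $\alpha,\varepsilon\le 1/4$ and a sufficiently long horizon. Earlier memory bounds for observable models require a latent state and grow logarithmically with the rank. Our improvement comes from showing that regularity makes the missing information about the past decay geometrically. Both of our assumptions are needed. If regularity holds only on the span of the predictive states, memory $\Omega(\log d)$ may be necessary. With two-step core tests, memory $H-2$ may be necessary.

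## 1 Introduction

Under partial observation, the best action can depend on everything the agent has seen. Reinforcement learning theory has two responses to this difficulty. One restricts the environment, so that the optimal history-dependent policy can be learned. The other restricts the benchmark to *$M$-memory policies*, which read only the last $M$ steps.

Zhong et al. (2022) bring both responses under one complexity measure, the generalized eluder coefficient (GEC). The first is represented by their *generalized regular PSRs*, and the second by the *PO-bilinear class* of Uehara et al. (2022). Their Figure 1 draws the two classes as disjoint because the benchmarks differ. The size of that difference is not examined. Existing finite-memory theorems do not determine it, since they concern a Bayes filter over latent states, which a PSR need not have. This leads to our question:

> **In a generalized regular PSR, how large must $M$ be for the best $M$-memory policy to be nearly globally optimal? In particular, how does $M$ depend on the PSR rank?**

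We determine the answer up to an absolute constant when the core tests are single observations. The dependence on the rank $d$ is $\log\log d$. The past can carry $\log d$ nats about the future, so one might expect a window of length $\log d$. However, regularity lets the next observation simulate the entire future up to a factor $1/\alpha$. Informally, each observation must therefore reveal an $\alpha$ *fraction* of the information that is still missing. Our lower bound is a system that releases its information at this pace.

| Model | Memory for an $\varepsilon$-optimal policy | Reference |
|---|---|---|
| $\gamma$-observable POMDP, $S$ states | $O(\gamma^{-4}\log\frac{SH}{\varepsilon})$ and $O(\gamma^{-2}\log^2\frac{SH}{\varepsilon})$ | Golowich et al. (2022) |
| $\gamma$-observable POMDP, rank-$d$ transitions | $\tilde O(\gamma^{-4}\log\frac{dH}{\varepsilon})$ | Uehara et al. (2022) |
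| One-step $\alpha$-generalized regular PSR | $\Theta(\alpha^{-1}\log\log d+\alpha^{-2}\log\frac H\varepsilon)$ | Theorems 3.3, 3.4 |
| Regularity only on the span of predictive states | $\Omega(\log d)$ at constant $\alpha,\varepsilon$ | Proposition 3.7 |
| Two-step core tests | at least $H-2$ at constant $\alpha,d,\varepsilon$ | Proposition 3.8 |

### 1.1 Related Works

**Learning Regular PSRs.** PSRs were introduced by Littman et al. (2001). Conditions close to generalized regularity were proposed independently as B-stability (Chen et al., 2022) and well-conditioning (Liu et al., 2022). These works bound the sample complexity of learning history-dependent policies.

**Finite-memory Control.** The closest results are those of Golowich et al. (2022) and Uehara et al. (2022), listed above. Golowich et al. also show that a factor $\gamma^{-2}$ is necessary for belief contraction. Their assumption and ours both cover POMDPs whose emission matrices have a left inverse of $\ell_1$ norm at most $1/\alpha$ (Example 2.2). There we improve the dependence on the rank exponentially, and we obtain the factor $\alpha^{-2}$ with a single logarithm. We do not claim that every $\gamma$-observable POMDP is $\gamma$-generalized regular. Kara and Yüksel (2022) and Jordan and Kamgarpour (2026) study windows under filter stability. Kutay et al. (2026) study controllers with a bounded number of internal states.

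**Prediction from a Short Context.** In the spirit of Blackwell and Dubins (1962), Sharan et al. (2018) bound the average prediction error of a window by the past–future mutual information divided by the window length. Park and Tu (2026) extend this approach to continuous state spaces.

**Techniques.** Our information-reduction step iterates a pigeonhole argument like that of Sharan et al., combined with the CUSUM recursion of Page (1954). Taking a square root to obtain exponential contraction is an idea of Golowich et al., although our potential is different. Projecting a policy onto windows follows Derman and Strauch (1966). The lower bound uses the self-decomposability of the geometric law (Steutel and van Harn, 1979; Gaver and Lewis, 1980) and the standard Parseval bound for the predicate of Goldreich and Levin (1989).

### 1.2 Notations

Logarithms are natural unless a base is shown, and $\log_+u=\max\{\log u,0\}$. We write $[n]=\{1,\dots,n\}$, and $\mathbf e_o$ is a coordinate vector. For probability vectors $p,q$, the Cauchy–Schwarz inequality gives
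$$\sum_o\sqrt{p(o)q(o)}\le 1-\tfrac18\|p-q\|_1^2. \tag{1.1}$$

## 2 Preliminaries

### 2.1 Interactive Decision Making with Finite Memory

The observation space $\mathcal O$ and action space $\mathcal A$ are finite. At step $h\in[H]$, after the history $\tau_{h-1}=(o_1,a_1,\dots,o_{h-1},a_{h-1})$, the agent sees $o_h\sim\mathbb P(\cdot\mid\tau_{h-1})$ and chooses $a_h$. The rewards $R_h(o_h,a_h)$ are nonnegative and sum to at most one. We consider only reachable histories. The value of a history-dependent policy $\pi$ is $V^\pi$, and $V^*=\max_\pi V^\pi$.

Let $z_{h-1}$ consist of the last $\min\{M,h-1\}$ observation–action pairs of $\tau_{h-1}$. As in the PO-bilinear class, an **$M$-memory policy** draws $a_h$ from a distribution $\pi_h(\cdot\mid z_{h-1},o_h)$.

### 2.2 Generalized Regular PSRs

A *future* at step $h$ is a sequence $\omega=(o_h,a_h,\dots,o_H,a_H)$. A history $\tau$ of length $h-1$ determines the function
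$$x_\tau(\omega)=\mathbb P\big(o_{h:H}\mid\tau,\mathrm{do}(a_{h:H})\big).$$
We write $x_h=x_{\tau_{h-1}}$. The **rank** is the largest dimension, over $h$, of the span of these functions. For a real function $w$ of futures, define
$$\|w\|=\max_\pi\sum_\omega|w(\omega)|\,\pi(\omega),$$
where $\pi(\omega)$ is the product of the action probabilities along $\omega$.

A PSR is *one-step* if its core tests are the single observations. Its predictive state is then $\bar{\mathbf q}(\tau)=\mathbb P(\cdot\mid\tau)\in\mathbb R^{\mathcal O}$, with $\bar{\mathbf q}(\tau_H)=1$. Its observable operators are matrices satisfying
$$\mathbf M_h(o,a)\,\bar{\mathbf q}(\tau)=\mathbb P(o\mid\tau)\,\bar{\mathbf q}(\tau,o,a). \tag{2.1}$$
Put $\mathbf m_h(\omega)=\mathbf M_H(o_H,a_H)\cdots\mathbf M_h(o_h,a_h)$. Then $x_\tau=\mathbf m_h\bar{\mathbf q}(\tau)$.

**Definition 2.1** (Zhong et al., 2022, specialized to one-step tests). A one-step PSR is *$\alpha$-generalized regular*, where $\alpha\in(0,1]$, if it has operators such that for every $\mathbf v\in\mathbb R^{\mathcal O}$:

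1. $\|\mathbf m_h\mathbf v\|\le\|\mathbf v\|_1/\alpha$ for $h\in[H]$;
2. $\sum_o\max_a\|\mathbf M_h(o,a)\mathbf v\|_1\le\|\mathbf v\|_1/\alpha$ for $h\in[H-1]$.

**Example 2.2** (Revealing POMDP). Suppose each emission matrix $\mathbb O_h$ has a left inverse $\mathbb O_h^+$ with $\ell_1\to\ell_1$ norm at most $1/\alpha$. With transition matrices $\mathbb T_{h,a}$, take
$$\mathbf M_h(o,a)=\mathbb O_{h+1}\mathbb T_{h,a}\,\mathrm{diag}(\mathbb O_h(o\mid\cdot))\,\mathbb O_h^+,$$
where $\mathbb O_{H+1}$ is a row of ones. The products telescope to $\mathbf m_h\mathbf v=\sum_s(\mathbb O_h^+\mathbf v)_s\,\mathbb P(\cdot\mid s_h=s)$. Both conditions follow from the triangle inequality.

## 3 Memory Complexity and Theoretical Guarantees

Throughout, $d\ge3$ and $\varepsilon,\eta\in(0,1/4]$. The letter $C$ denotes a sufficiently large absolute constant.

**Definition 3.1** (Memory Complexity). Let $M^*(\alpha,d,H,\varepsilon)$ be the smallest $M$ such that every one-step $\alpha$-generalized regular PSR with horizon $H$ and rank at most $d$ has an $M$-memory policy of value at least $V^*-\varepsilon$.

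### 3.1 Upper Bound

We first show that a short window predicts the whole future. The policy generating the data may use information from outside the window.

**Theorem 3.2** (Prediction). *Consider a one-step $\alpha$-generalized regular PSR of rank at most $d$, and let*
$$M\ge C\big(\alpha^{-1}\log\log d+\alpha^{-2}\log(H/\eta)\big).$$
*For every policy $\pi$ and step $h$, there is a map $\hat x_h$ from windows to the convex hull of the functions $x_\tau$ such that*
$$\mathbb E_\pi\|x_h-\hat x_h(z_{h-1})\|\le\eta.$$

*Proof.* The argument occupies Appendices A.1–A.4. ∎

The proof has two stages. The first builds a forecaster from the window whose likelihood ratio against the truth is at most $\mathrm{poly}(H/\eta)$ with high probability. This forecaster need not be a mixture of the $x_\tau$. The second stage converts the likelihood bound into an accurate prediction and makes no use of the rank.

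**Theorem 3.3** (Control). *Consider a one-step $\alpha$-generalized regular PSR of rank at most $d$, and let $M\ge CL$, where*
$$L=\alpha^{-1}\log\log d+\alpha^{-2}\log(H/\varepsilon).$$
*For every policy $\pi$, the $M$-memory policy*
$$\pi^M_h(a\mid z,o)=\mathbb P^\pi(a_h=a\mid z_{h-1}=z,\ o_h=o)$$
*satisfies $|V^\pi-V^{\pi^M}|\le\varepsilon$. Here $\pi^M$ is arbitrary on windows of probability zero. In particular, $M^*\le CL$.*

*Proof.* This is deduced from Theorem 3.2 in Appendix A.5. ∎

Neither theorem depends on $|\mathcal O|$ or $|\mathcal A|$, and neither uses Condition 2.

### 3.2 Lower Bound

**Theorem 3.4** (Tightness). *If $\alpha\le1/4$ and $H\ge L^2$, then $M^*(\alpha,d,H,\varepsilon)\ge L/32$. Hence $M^*=\Theta(L)$ in this range.*

Some condition on the horizon is unavoidable, since $M^*<H$. Each term of $L$ has its own instance, and both instances have two actions.

**Lemma 3.5** (Rank). *Let $\alpha\le1/4$ and $H\ge M+3$. Suppose an integer $k$ satisfies $M\le k/4$ and $(1-2\alpha)^{-M}\le k/16$. Then there is a one-step $\alpha$-generalized regular PSR of rank at most $2^k$ in which $V^*=1$ and every $M$-memory policy has value at most $11/16$.*

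**Lemma 3.6** (Horizon and Accuracy). *There is a one-step $\alpha$-generalized regular PSR of rank at most three in which $V^*=1$ and every $M$-memory policy has value at most*
$$\Big(1-\tfrac14(1-\alpha^2)^{M+1}\Big)^{\lfloor (H-1)/(M+2)\rfloor}.$$

*Proof.* Appendix B proves both lemmas and Theorem 3.4. ∎

### 3.3 Relationship with the PO-bilinear Class

Uehara et al. (2022) show that PSRs admit a PO-bilinear decomposition. Our theorems quantify the remaining difference between the two classes, which is the benchmark. Taking $\varepsilon=1/(4T)$ in Theorem 3.3 gives
$$M=O\big(\alpha^{-1}\log\log d+\alpha^{-2}\log(4HT)\big).$$
For this $M$, regret over $T$ episodes against the best $M$-memory policy differs from regret against $V^*$ by less than one. Theorem 3.4 shows that, in its parameter range, a window of smaller order cannot guarantee this accuracy.

### 3.4 Necessity of the Assumptions

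Definition 2.1 quantifies over all of $\mathbb R^{\mathcal O}$, although the dynamics involve only the span of the predictive states. This choice changes the rank dependence exponentially.

**Proposition 3.7** (Regularity on the Span). *For every $D\ge1$ and $H\ge M+3$, there is a one-step PSR with rank at most $D+1$ and 64 actions that has the following properties. Both conditions of Definition 2.1 hold with $\alpha=10^{-3}$ for all $\mathbf v$ in the span of the predictive states at the relevant step. Moreover, $V^*=1$, and every $M$-memory policy has value at most $\frac1{64}+\sqrt{2\cdot128^M/D}$.*

Longer tests cause a different problem, because a good policy may never execute them.

**Proposition 3.8** (Two-step Tests). *For $H\ge3$, there is a $\frac12$-generalized regular PSR in the sense of Zhong et al. (2022), with two-step core tests and rank at most four, in which $V^*=1$ and every $(H-3)$-memory policy has value at most $1/2$.*

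*Proof.* Both constructions are in Appendix C. ∎

## 4 Conclusion

The memory complexity of one-step generalized regular PSRs is $\Theta(\alpha^{-1}\log\log d+\alpha^{-2}\log(H/\varepsilon))$ in the range of Theorem 3.4. At this window length, the two partially observable benchmarks of the GEC framework agree to within $\varepsilon$. The upper bound is an existence theorem for randomized policies. We leave open how efficiently a policy with this memory can be computed.

## A Proofs for the Upper Bound

### A.1 Two Consequences of Regularity

Write $w^{o,a}(\omega')=w(o,a,\omega')$. Optimizing the first action gives
$$\|w\|=\sum_o\max_a\|w^{o,a}\|. \tag{A.1}$$

An *environment* at step $h$ is a product of conditional distributions,
$$G(\omega)=\prod_{t=h}^HG(o_t\mid o_h,a_h,\dots,a_{t-1}).$$
It satisfies $\sum_\omega G(\omega)\pi(\omega)=1$ for every $\pi$, and mixtures of environments are environments. We write $G(o)$ for the probability of its first observation and $G(\cdot)$ for the corresponding vector.

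Let $\mathcal K_h$ be the convex hull of the $x_\tau$ at step $h$. For $y\in\mathcal K_h$, define its *update* by $y[o,a]=y^{o,a}/y(o)\in\mathcal K_{h+1}$. If $y(o)=0$, use a fixed element of $\mathcal K_{h+1}$ instead. Note that $x_{h+1}=x_h[o_h,a_h]$.

**Lemma A.1.** *There are environments $G_{h,o}$ such that, for all $x,y\in\mathcal K_h$,*
$$\alpha\|x-y\|\le\|x(\cdot)-y(\cdot)\|_1, \tag{A.2}$$
$$\alpha x\le\sum_ox(o)\,G_{h,o}\quad\text{pointwise}. \tag{A.3}$$

*Proof.* Since $x=\mathbf m_hx(\cdot)$, Condition 1 gives (A.2).

For (A.3), we claim that any $w$ with $\|w\|\le1$ satisfies $|w|\le G$ for some environment $G$. By (A.1), there is a distribution $p$ with $p(o)\ge\max_a\|w^{o,a}\|$. Let $G$ draw its first observation from $p$, and dominate each $w^{o,a}/p(o)$ by backward induction. If $p(o)=0$, then $w^{o,a}=0$ and any continuation works. This proves the claim. Apply it to $w=\alpha\mathbf m_h\mathbf e_o$ to obtain $G_{h,o}$. ∎

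In Appendices A.2–A.4, fix a policy and a starting step $t_0$. Let $\mathcal F_t$ be generated by $\tau_{t-1}$. Let $\mathcal W_t\subseteq\mathcal F_t$ be generated by the observations and actions at steps $t_0,\dots,t-1$.

### A.2 Geometric Reduction of Information

A **$(B,\Delta)$-certificate at step $t$** consists of a $\mathcal W_t$-measurable distribution $g$ on $\mathcal O$ and an $\mathcal F_t$-measurable $\kappa\ge1$ such that
$$\mathbb E\kappa\le B,\qquad \mathbb E\log_+\frac{x_t(o_t)}{\kappa\, g(o_t)}\le\Delta.$$
We call $B$ the *budget* and $\Delta$ the *excess*.

Given a certificate, set $G=\sum_og(o)G_{t,o}$. For $s\ge t$, let $g_s$ be the conditional law of $o_s$ under $G$, given the realized steps $t,\dots,s-1$. This law is $\mathcal W_s$-measurable. Define
$$\Lambda_s=\prod_{r=t}^{s-1}\frac{x_r(o_r)}{g_r(o_r)},\qquad \Lambda^*=\max_{t\le s\le H+1}\Lambda_s.$$
The denominators are almost surely positive, by (A.3) and the finiteness of the excess.

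**Lemma A.2** (Reduction). *For a $(B,\Delta)$-certificate at step $t$,*
$$\mathbb E\log_+\frac{\alpha\Lambda^*}{2\kappa}\le\frac{2\Delta}{\alpha}. \tag{A.4}$$
*Moreover, if $t+n-1\le H$, then some deterministic step $s\in[t,t+n-1]$ has a $\big(2B/\alpha+n,\ 2\Delta/(\alpha n)\big)$-certificate.*

*Proof.* **Step 1: From one observation to the whole future.** The function $\phi(u,v)=u\log_+(u/v)$ is nondecreasing in $u$. It is also convex and positively homogeneous, and hence subadditive. By (A.3),
$$\phi\big(\alpha x_t(\omega),\kappa G(\omega)\big)\le\sum_oG_{t,o}(\omega)\,\phi\big(x_t(o),\kappa g(o)\big).$$
Multiply by the policy's continuation probability given $\tau_{t-1}$ and sum over $\omega$. Each $G_{t,o}$ has total mass one under this continuation. Since $\Lambda_{H+1}=x_t(\omega)/G(\omega)$ along the realized future, taking expectations gives
$$\mathbb E\log_+(\alpha\Lambda_{H+1}/\kappa)\le\Delta/\alpha. \tag{A.5}$$

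**Step 2: A maximal inequality.** Put $\kappa'=2\kappa/\alpha$. The process $1/\Lambda_s$ is a nonnegative $\mathcal F_s$-supermartingale. Let $\sigma$ be the first time that $\Lambda_\sigma>u\kappa'$, if there is one. Given $\mathcal F_\sigma$, Markov's inequality shows that $\Lambda_{H+1}>\Lambda_\sigma/2$ with probability at least $1/2$. Hence
$$\mathbb P(\Lambda^*>u\kappa')\le2\,\mathbb P(2\Lambda_{H+1}>u\kappa').$$
Integrating against $du/u$ over $u\ge1$ and applying (A.5) proves (A.4).

**Step 3: Distributing the excess over time.** Define
$$D_s=\max\{\kappa',\Lambda_t,\dots,\Lambda_s\},\qquad \kappa_s=D_s/\Lambda_s\ge1.$$
Then $\kappa_t=D_t=\kappa'$, and
$$\kappa_{s+1}=\max\Big\{1,\ \kappa_s\frac{g_s(o_s)}{x_s(o_s)}\Big\},\qquad \log_+\frac{x_s(o_s)}{\kappa_sg_s(o_s)}=\log\frac{D_{s+1}}{D_s}.$$
The first identity gives $\mathbb E\kappa_{s+1}\le1+\mathbb E\kappa_s$. The nonnegative terms in the second identity sum to $\log_+(\Lambda^*/\kappa')$. By (A.4), one of the first $n$ terms has expectation at most $2\Delta/(\alpha n)$. The corresponding pair $(g_s,\kappa_s)$ is the required certificate. ∎

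### A.3 Contraction without Latent States

For $w$ in the span of $\mathcal K_s$, the mass $\langle w\rangle=\sum_\omega w(\omega)\pi(\omega)$ does not depend on $\pi$, and $|\langle w\rangle|\le\|w\|$. Define
$$N(w)=\sqrt{\|w\|+\langle w\rangle}+\sqrt{\|w\|-\langle w\rangle},\qquad \rho(x,y)=\min_{c\in\mathbb R}N(x-cy).$$

**Lemma A.3.** *Let $x,y\in\mathcal K_s$, and write $\delta=\|x-y\|$ and $\rho=\rho(x,y)$. Then $\sqrt\delta\le\rho\le2\sqrt\delta$, and*
$$\rho^+:=\sum_ox(o)\max_a\rho\big(x[o,a],y[o,a]\big)\le\rho.$$
*If $\delta\le1/4$, then $\rho^+\le(1-\alpha^2/256)\rho$.*

*Proof.* Assume $x\ne y$, since the other case is immediate. Let $w=x-cy$ attain the minimum. We have $|1-c|=|\langle w\rangle|\le\|w\|$, so
$$\delta\le\|w\|+|1-c|\le2\|w\|\le\rho^2\le N(x-y)^2=4\delta. \tag{A.6}$$

Put $w(o)=x(o)-cy(o)=\langle w^{o,a}\rangle$, and define
$$u_\pm(o)=\max_a\|w^{o,a}\|\pm w(o)\ge0.$$
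By (A.1), these vectors have sums $U_\pm=\|w\|\pm(1-c)\le2\|w\|$. Also $\rho=\sqrt{U_+}+\sqrt{U_-}$.

When $x(o)>0$, the function $w^{o,a}/x(o)$ equals $x[o,a]-c'y[o,a]$ with $c'=cy(o)/x(o)$. Therefore
$$\rho^+\le\sum_\pm\sum_o\sqrt{x(o)u_\pm(o)}\le\rho-\frac{\sum_\pm\|u_\pm-U_\pm x(\cdot)\|_1^2}{8(2\|w\|)^{3/2}}.$$
The second inequality applies (1.1) to $x(\cdot)$ and $u_\pm/U_\pm$. A term with $U_\pm=0$ vanishes. This proves $\rho^+\le\rho$.

The two vectors in the numerator differ by $2c\,(x(\cdot)-y(\cdot))$. By (A.2), the numerator is at least $2c^2\alpha^2\delta^2$. If $\delta\le1/4$, then (A.6) gives $\|w\|\le2\delta$ and $c\ge1/2$. The decrease is thus at least $\alpha^2\sqrt\delta/128\ge\alpha^2\rho/256$. ∎

**Lemma A.4** (Tracking). *Let $y_s\in\mathcal K_s$ be $\mathcal F_s$-measurable for $t\le s\le t+n$. Let $\mathcal Y_s$ be the list obtained by updating each of $y_t,\dots,y_s$ along the realized trajectory up to step $s$. For all $\delta,K>0$,*
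$$\mathbb P\Big(\min_{y\in\mathcal Y_{t+n}}\|x_{t+n}-y\|>\delta,\ \ \prod_{s=t}^{t+n-1}\frac{y_s(o_s)}{x_s(o_s)}\ge\frac1K\Big)\le2\Big(\frac K\delta\Big)^{1/4}e^{-\alpha^2n/4096}.$$

*Proof.* Let $\rho_s=\min_{y\in\mathcal Y_s}\rho(x_s,y)$. By Cauchy–Schwarz,
$$\mathbb E\Big[\sqrt{\rho_{s+1}}\Big(\frac{y_s(o_s)}{x_s(o_s)}\Big)^{1/4}\Bigm|\mathcal F_s\Big]^2\le\mathbb E[\rho_{s+1}\mid\mathcal F_s]\cdot\sum_o\sqrt{x_s(o)y_s(o)}.$$
On the right, the first factor is at most $\rho_s$ by Lemma A.3, and the second is at most one. There are two cases.

- If $\|x_s-y_s\|>1/16$, then (1.1) and (A.2) bound the second factor by $1-\alpha^2/2048$.
- Otherwise $\rho_s\le1/2$. The minimizer defining $\rho_s$ is then within $1/4$ of $x_s$, so the first factor is at most $(1-\alpha^2/256)\rho_s$.

Iterating, and using $\sqrt{\rho_t}\le2$, we obtain
$$\mathbb E\Big[\sqrt{\rho_{t+n}}\prod_{s=t}^{t+n-1}\Big(\frac{y_s(o_s)}{x_s(o_s)}\Big)^{1/4}\Big]\le2e^{-\alpha^2n/4096}.$$
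On the event in the statement, the integrand is at least $(\delta/K)^{1/4}$. Markov's inequality completes the proof. ∎

### A.4 Proof of Theorem 3.2

Set $Q=15H/\eta$ and
$$n_1=\lceil4/\alpha\rceil,\qquad n_2=\lceil4/\alpha^2\rceil,\qquad n_3=\lceil7\cdot4096\,\alpha^{-2}\log Q\rceil.$$
Let $r_1=\lceil\log_2\log d\rceil$, and let $r_2$ be the least integer with $(2/\alpha)^{r_2}\ge Q^3$. For large enough $C$,
$$M\ge r_1n_1+r_2n_2+2n_3.$$
If $h\le M+1$, the window is the whole history and there is nothing to prove. Otherwise take $t_0=h-M$. Then $M<H$, which implies $2/\alpha\le Q$ and $n_3+1\le Q$.

**Step 1: An initial certificate.** We use a barycentric spanner (Awerbuch and Kleinberg, 2008). Among the vectors $x_\tau(\cdot)$ at step $t_0$, choose a basis of their span with maximum volume. By Cramer's rule, every such vector has coefficients in $[-1,1]$ in this basis. The average $g$ of the basis therefore satisfies $x_{t_0}(\cdot)\le dg$. With $\kappa=1$, this is a $(1,\log d)$-certificate.

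**Step 2: Removing the rank.** Apply Lemma A.2 with $n=n_1$ a total of $r_1$ times. Each application halves the excess and multiplies the budget by at most $7/\alpha$. We obtain a $((7/\alpha)^{r_1},1)$-certificate.

Now replace $\kappa$ by one. By Jensen's inequality, the excess increases by at most
$$\mathbb E\log\kappa\le r_1\log(7/\alpha)\le2r_1n_1\le2H.$$
The result is a $(1,Q)$-certificate.

**Step 3: A likelihood bound with high probability.** Apply Lemma A.2 with $n=n_2$ a total of $r_2$ times. Each application multiplies the excess by at most $\alpha/2$ and the budget by at most $7/\alpha^2\le(2/\alpha)^3$. Since $Q^3\le(2/\alpha)^{r_2}\le Q^4$, we obtain a $(Q^{12},Q^{-2})$-certificate at some step
$$t_1\le t_0+r_1n_1+r_2n_2.$$
For this certificate, the right side of (A.4) is at most $1/Q$. Markov's inequality gives
$$\mathbb P\big(\alpha\Lambda^*/(2\kappa)>e\big)\le1/Q,\qquad \mathbb P(\kappa>Q^{13})\le1/Q.$$
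Hence $\Lambda^*\le Q^{15}$ with probability at least $1-2/Q$.

**Step 4: A short list of predictions.** Put $t_2=t_1+n_3$ and $\bar x_s=\mathbb E[x_s\mid\mathcal W_s]\in\mathcal K_s$. The vector $\bar x_s(\cdot)$ is the conditional law of $o_s$ given $\mathcal W_s$. Therefore $\prod_{s=t_1}^{t_2-1}g_s(o_s)/\bar x_s(o_s)$ has expectation at most one, and it exceeds $Q$ with probability at most $1/Q$. Combined with Step 3, this gives
$$\mathbb P\Big(\prod_{s=t_1}^{t_2-1}\frac{\bar x_s(o_s)}{x_s(o_s)}\ge Q^{-16}\Big)\ge1-\frac3Q.$$
Apply Lemma A.4 with $y_s=\bar x_s$, $K=Q^{16}$ and $\delta=1/Q$. Its bound is at most $1/Q$ whenever $n\ge n_3$. We obtain a $\mathcal W_{t_2}$-measurable list with at most $Q$ entries. With probability at least $1-4/Q$, its entry $y^\circ$ closest to $x_{t_2}$ satisfies
$$\|x_{t_2}-y^\circ\|\le1/Q. \tag{A.7}$$

**Step 5: Merging the list.** Let $y_{t_2}$ be the average of the list, so that $y_{t_2}\ge y^\circ/Q$. For $s\ge t_2$, put $y_{s+1}=y_s[o_s,a_s]$.

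Let $\zeta$ be the trajectory segment from step $t_2$ through step $h-1$. For an environment $y$, write $y(\zeta)$ for its likelihood of this segment. Condition on $\mathcal F_{t_2}$ and suppose (A.7) holds. On the event $x_{t_2}(\zeta)>2y^\circ(\zeta)$, we have $x_{t_2}(\zeta)\le2|x_{t_2}(\zeta)-y^\circ(\zeta)|$. This event therefore has conditional probability at most $2\|x_{t_2}-y^\circ\|\le2/Q$. Consequently, with probability at least $1-6/Q$,
$$\prod_{s=t_2}^{h-1}\frac{y_s(o_s)}{x_s(o_s)}=\frac{y_{t_2}(\zeta)}{x_{t_2}(\zeta)}\ge\frac1{2Q}\ge Q^{-16}.$$
Apply Lemma A.4 again, with $n=h-t_2\ge n_3$. This time every entry of its final list equals $y_h$. Thus $\mathbb P(\|x_h-y_h\|>1/Q)\le7/Q$. Since $\|x_h-y_h\|\le2$,
$$\mathbb E\|x_h-y_h\|\le15/Q\le\eta.$$
Finally, $y_h$ is $\mathcal W_h$-measurable, so it is a function of $z_{h-1}$. ∎

### A.5 Proof of Theorem 3.3

Choosing between $\pi$ and $\pi^M$ by an initial fair coin gives the trajectory law of a history-dependent policy. Apply Theorem 3.2 to that policy with $\eta=\varepsilon/(4H^2)$. The resulting predictor $\hat x_h$ has expected error at most $2\eta$ under each of $\pi$ and $\pi^M$.

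Let $D_h$ be the $\ell_1$ distance between the laws of $(z_{h-1},o_h,a_h)$ under the two policies, with $D_0=0$. We use three facts:

- The laws of $z_{h-1}$ differ by at most $D_{h-1}$, since $z_{h-1}$ is a function of the previous triple.
- Under either policy, drawing $o_h$ from $\hat x_h(z_{h-1})$ changes the law of $(z_{h-1},o_h)$ by at most $2\eta$.
- Given $(z_{h-1},o_h)$, the action has the same conditional law under both policies.

Hence $D_h\le D_{h-1}+4\eta$, and $|V^\pi-V^{\pi^M}|\le\sum_hD_h\le4\eta H^2=\varepsilon$. ∎

## B Proofs for the Lower Bound

### B.1 Proof of Lemma 3.5

The instance displays a secret and then releases random parities of it at a decreasing rate. At the end, it asks for a fresh parity.

**Step 1: The release schedule.** Put $p=2\alpha$, $T=M+2$ and $\mu_t=(1-p)^{t-T}$. Let $\mathrm{Geom}(\mu)$ be the geometric law on $\{0,1,\dots\}$ with mean $\mu$. Draw independent integers $\ell_2,\dots,\ell_T$, where $\ell_T\sim\mathrm{Geom}(1)$ and
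$$\ell_t\sim(1-p)\,\delta_0+p\,\mathrm{Geom}(\mu_t)\qquad(t<T).$$
At the argument $1-u$, the generating function of $\mathrm{Geom}(\mu)$ is $1/(1+\mu u)$. For $t<T$, that of $\ell_t$ is $(1+\mu_{t+1}u)/(1+\mu_tu)$. Telescoping gives two facts:

- The sum $S_t=\ell_t+\dots+\ell_T$ has law $\mathrm{Geom}(\mu_t)$.
- The law of $\ell_t+\ell_{t+1}$ is a mixture of $\delta_0$ and $\mathrm{Geom}(\mu_t)$.

Let $\lambda_t$ and $\nu_t$ be the laws of $\min\{\ell_t,k\}$ and $\min\{S_t,k\}$. Then
$$\lambda_t(j)\ge p\,\nu_t(j)>0\qquad(0\le j\le k). \tag{B.1}$$

**Step 2: The instance.** The first observation is a uniform secret $\theta\in\mathbb F_2^k$. A *sample* is a pair $(v,\langle v,\theta\rangle)$ with $v$ uniform in $\mathbb F_2^k$.

At step $t\in\{2,\dots,T\}$, the system emits a *message*. If $\ell_t<k$, the message is a word of $\ell_t$ independent samples. Otherwise it is the secret itself. The observation at step $T$ also contains a fresh uniform query $v$.

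Actions lie in $\mathbb F_2$, and only $a_T$ affects the dynamics. We set $o_{T+1}=\langle v,\theta\rangle+a_T$ and pay one if $o_{T+1}=0$. All later observations are blank. Then $V^*=1$. The law of the future is determined by $\theta$ or, after step $T$, by one bit. So the rank is at most $2^k$.

**Step 3: The operators.** Let $|w|$ be the length of a word $w$, and set $|w|=k$ when $w$ is a secret. Let $q_\theta(w)$ be the probability of the message $w$ given its size and the secret $\theta$. At step $t$, this message has probability $\lambda_t(|w|)q_\theta(w)$.

We split one message into two using
$$J(u,u'\mid w)=\begin{cases}\mathbf 1\{w\text{ is the concatenation of the words }u,u'\},&w\text{ a word},\\ q_w(u)\,q_w(u')\,\mathbf 1\{|u|+|u'|\ge k\},&w\text{ a secret}.\end{cases}$$
Checking the two cases gives
$$\sum_wJ(u,u'\mid w)\,q_\theta(w)=q_\theta(u)\,q_\theta(u'), \tag{B.2}$$
$$\sum_{|u|=i,\ |u'|=j}J(u,u'\mid w)=\mathbf 1\big\{\min\{i+j,k\}=|w|\big\}. \tag{B.3}$$

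For $2\le t<T$, define the entry in row $u'$ and column $w$ by
$$\mathbf M_t(u,a)[u',w]=J(u,u'\mid w)\,\frac{\lambda_t(|u|)\,\lambda_{t+1}(|u'|)}{\lambda_t(|w|)}.$$
When $t=T-1$, divide this entry equally among the $2^k$ rows $(u',v)$. At the query step, define
$$\mathbf M_T((u,v),a)[b,(w,v_0)]=J\big(u,(v,b+a)\mid w\big)\,\frac{\lambda_T(|u|)}{\lambda_T(|w|)},$$
where $(v,b+a)$ is read as a word of length one.

At step one and at steps $h>T$, the observation determines the next predictive state. There we let $\mathbf M_h(o,a)\mathbf e_w$ be that state if $o=w$, and zero otherwise. All entries involving symbols that cannot occur at the relevant step are zero. By (B.2), these nonnegative matrices satisfy (2.1).

**Step 4: Regularity.** Suppose weights $c_h\ge0$, with $c_{H+1}=1$, satisfy
$$\sum_o\max_a\sum_{o'}\mathbf M_h(o,a)[o',w]\,c_{h+1}(o')\le c_h(w). \tag{B.4}$$
Then (A.1) and backward induction give $\|\mathbf m_h\mathbf e_w\|\le c_h(w)$. We choose
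$$c_1=2,\qquad c_t(w)=\frac{2\nu_t(|w|)}{\lambda_t(|w|)}\quad(2\le t\le T),\qquad c_h=1\quad(h>T).$$
In particular, $c_T=2$. Inequality (B.4) is immediate for $h>T$. For the other steps:

- At step $T$, (B.3) shows that the left side is $\mathbb P(\min\{\ell_T+1,k\}=|w|)/\lambda_T(|w|)\le2$.
- At steps $2\le t<T$, (B.3) and $S_t=\ell_t+S_{t+1}$ give equality.
- At step one, the left side is $2\sum_j\nu_2(j)=2$.

By (B.1), all weights are at most $2/p=1/\alpha$. The triangle inequality gives Condition 1.

For Condition 2, we bound the left side of (B.4) with $c_{h+1}$ replaced by one. At steps $2\le t<T$, it equals
$$\mathbb P\big(\min\{\ell_t+\ell_{t+1},k\}=|w|\big)\big/\lambda_t(|w|).$$
This is at most one if $|w|=0$. Otherwise Step 1 bounds the numerator by $\nu_t(|w|)$, so the ratio is at most $1/p$. At all other steps the sum is at most two. Hence Condition 2 holds.

**Step 5: A short window fails.** At step $T$, an $M$-memory policy sees exactly steps $2,\dots,T$. Let $Z$ be this window without the query. It includes $M$ action bits, which the policy may have used to store information about $\theta$. Define
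$$f_z(v)=\pi_T(0\mid z,v)-\pi_T(1\mid z,v),\qquad \hat f_z(\theta)=\mathbb E_v\big[f_z(v)(-1)^{\langle v,\theta\rangle}\big].$$
The query is independent of $(Z,\theta)$, so $2V^\pi-1=\mathbb E\hat f_Z(\theta)$. Parseval's identity gives $\sum_\theta\hat f_z(\theta)^2\le1$.

Since $\mathbb ES_2=(1-p)^{-M}\le k/16$, we have $k\ge16$ and $\mathbb P(S_2>k/2)\le1/8$. Condition on all the $\ell_t$ and on the vectors appearing in the samples. These are independent of $\theta$. If $S_2\le k/2$, no secret appears in the window, and $Z$ has at most $2^{k/2+M}\le2^{3k/4}$ possible values. Summing over those values, the conditional expectation of $\hat f_Z(\theta)$ is at most
$$\Big(\sum_z\mathbb E_\theta\hat f_z(\theta)^2\Big)^{1/2}\le2^{-k/8}\le\frac14.$$
Thus $2V^\pi-1\le3/8$, which gives $V^\pi\le11/16$. ∎

### B.2 Proof of Lemma 3.6

Take a POMDP with states and observations $\{+,-,\bot\}$ and actions $\{+,-\}$. The state $\bot$ is absorbing and emits $\bot$. The episode begins with $b=\lfloor(H-1)/(M+2)\rfloor$ blocks of length $M+2$. Each block that starts outside $\bot$ proceeds as follows.

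- A fresh uniform sign is drawn as the state and displayed exactly.
- Each of the next $M+1$ observations equals this sign with probability $(1+\alpha)/2$, and its opposite otherwise.
- The first $M+1$ actions must be $+$, and the last must equal the sign. Any other action leads to $\bot$.

After the blocks, the state is frozen and displayed exactly. The reward is $\mathbf 1\{o_H\ne\bot\}$, so $V^*=1$. Every emission matrix has an inverse of $\ell_1$ norm at most $1/\alpha$, so Example 2.2 applies.

If the agent survives to the last step of a block, its window consists of $M$ prescribed actions and $M+1$ noisy observations. Let $P_\pm$ be the laws of those observations under the two signs. Conditional on the earlier blocks, the agent fails this block with probability at least
$$\frac12\sum\min\{P_+,P_-\}\ge\frac14\Big(\sum\sqrt{P_+P_-}\Big)^2=\frac14(1-\alpha^2)^{M+1}.$$
Multiplying the survival probabilities proves the lemma. ∎

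### B.3 Proof of Theorem 3.4

Write $M=M^*$. The assumptions give $\sqrt H\ge L\ge16\log(4H)$, so $H\ge4096$. If $M+3>\sqrt H$, then $M>L-3\ge L/2$ and we are done. Assume therefore that $M+3\le\sqrt H$.

The instance of Lemma 3.6 then has at least $\sqrt H$ blocks. It has an $\varepsilon$-optimal $M$-memory policy by the definition of $M^*$. Using $1-\alpha^2\ge e^{-2\alpha^2}$, we get
$$\tfrac14\sqrt H\,e^{-2\alpha^2(M+1)}\le-\log(1-\varepsilon)\le2\varepsilon.$$
Since $\sqrt H/(8\varepsilon)\ge(H/\varepsilon)^{1/4}$, it follows that $M+1\ge\alpha^{-2}\log(H/\varepsilon)/8$. The right side exceeds two, so
$$M\ge\tfrac1{16}\alpha^{-2}\log(H/\varepsilon). \tag{B.5}$$

If $\log\log d\le1/\alpha$, then (B.5) already gives $M\ge L/32$. Otherwise $\log\log d>4$. Take $k=\lfloor\log_2d\rfloor\ge\log d$. Since $11/16<1-\varepsilon$, one of the two hypotheses on $k$ in Lemma 3.5 must fail.

- If $M>k/4$, then $M\ge(\log\log d)^2/4\ge\alpha^{-1}(\log\log d)/4$.
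- If $(1-2\alpha)^{-M}>k/16$, then $4\alpha M>\log(k/16)\ge(\log\log d)/4$.

In both cases $M\ge\alpha^{-1}(\log\log d)/16$. Together with (B.5), this gives $M\ge L/32$. ∎

## C Proofs for the Necessity of the Assumptions

### C.1 Proof of Proposition 3.7

**Step 1: The instance.** The first observation is a uniform $\theta\in[D]$, and the first action is ignored. At each later step, a surviving system draws independent uniformly random maps
$$\xi_t:[D]\to\{\pm1\},\qquad \chi_t:[D]\to[64].$$
It emits $(\xi_t,\chi_t,\xi_t(\theta))$. Unless $a_t=\chi_t(\theta)$, it emits $\bot$ at all later steps. The reward is $\mathbf 1\{o_H\ne\bot\}$. Thus $V^*=1$, and the rank is at most $D+1$.

**Step 2: Regularity on the span.** At step one the span is one-dimensional and the claim is immediate. At step $t\ge2$, let $x_\theta$ and $x_\bot$ describe the futures of a surviving system with secret $\theta$ and of a failed system. An element of the span has the form $w=\sum_\theta c_\theta x_\theta+c_\bot x_\bot$. For $c\in\mathbb R^D$, write $\langle c\rangle=\sum_\theta c_\theta$. Khintchine's inequality, $\mathbb E|\sum_\theta c_\theta\xi(\theta)|\ge\|c\|_2/\sqrt3$, gives
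$$\|w(\cdot)\|_1\ge|c_\bot|+\max\big\{|\langle c\rangle|,\ \|c\|_2/\sqrt3\big\}. \tag{C.1}$$

Let $f_t(c)=\|\sum_\theta c_\theta x_\theta\|$, with $f_{H+1}(c)=|\langle c\rangle|$. The two maps divide $[D]$ into 128 random cells. Let $c^{y,a}$ be the restriction of $c$ to the cell $\{\xi_t=y,\ \chi_t=a\}$. By (A.1),
$$f_t(c)\le\mathbb E\sum_y\max_a\Big[f_{t+1}(c^{y,a})+\sum_{a'\ne a}|\langle c^{y,a'}\rangle|\Big]. \tag{C.2}$$

Obtain $c'$ from $c$ by zeroing its largest coordinate in absolute value, breaking ties by index. Define
$$\Gamma(c)=\|c\|_\infty+|\langle c'\rangle|,\qquad \Phi(c)=\Big(\sum_{\theta\ne\theta'}c_\theta^2c_{\theta'}^2\Big)^{1/4}.$$
These satisfy
$$|\langle c\rangle|\le\Gamma(c)\le|\langle c\rangle|+2\|c\|_\infty,\qquad \|c'\|_2\le\Phi(c)\le\|c\|_2.$$

On the cell containing the zeroed coordinate, $\Gamma(c^{y,a})=\|c\|_\infty+|\langle(c')^{y,a}\rangle|$. On every other cell, $\Gamma(c^{y,a})\le2\|c'\|_2+|\langle(c')^{y,a}\rangle|$. Each $\langle(c')^{y,a}\rangle$ has mean $\langle c'\rangle/128$ and variance at most $\|c'\|_2^2/128$. Therefore
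$$\mathbb E\sum_{y,a}\Gamma(c^{y,a})\le\Gamma(c)+268\,\Phi(c).$$
Two distinct indices both fall in a given cell with probability $128^{-2}$. Hence
$$\mathbb E\sum_y\max_a\Phi(c^{y,a})\le\sum_y\Big(\mathbb E\sum_a\Phi(c^{y,a})^4\Big)^{1/4}=2\Big(\frac{64}{128^2}\Big)^{1/4}\Phi(c)=\frac{\Phi(c)}2.$$
Backward induction in (C.2) now gives
$$f_t(c)\le\Gamma(c)+536\,\Phi(c)\le|\langle c\rangle|+538\|c\|_2.$$
With (C.1), this proves $\|w\|\le1000\|w(\cdot)\|_1$. In particular, $w(\cdot)$ determines $w$ linearly, so the PSR is one-step and Condition 1 holds on the span. Condition 2 on the span follows from $\sum_o\max_a\|w^{o,a}(\cdot)\|_1\le\|w\|$.

**Step 3: A short window fails.** Put $T=M+2\le H-1$ and condition on all the maps. If the agent survives to step $T$, its window is determined by
$$\xi_2(\theta),\dots,\xi_T(\theta),\ \chi_2(\theta),\dots,\chi_{T-1}(\theta).$$
These values partition $[D]$ into at most $n=2\cdot128^M$ classes, and the partition is independent of $\chi_T$. In a class of size $s$, the counts of the 64 values of $\chi_T$ have mean $s/64$ and total variance at most $s$. Their maximum therefore has expectation at most $s/64+\sqrt s$. Summing over classes and applying Cauchy–Schwarz, the probability of surviving step $T$ is at most $1/64+\sqrt{n/D}$. ∎

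### C.2 Proof of Proposition 3.8

Take states $\{+,-,\oplus,\ominus\}$ and actions $\{+,-\}$. The initial state is a uniform sign and is displayed exactly. Afterwards, plain signs emit a blank, while circled signs emit themselves.

Before step $H-1$, action $+$ preserves the state, action $-$ circles a plain sign, and circled states stay fixed. At step $H-1$, a plain state that equals the action moves to $\oplus$, and every other state moves to $\ominus$. The reward is $\mathbf 1\{o_H=\oplus\}$, so $V^*=1$.

Under action $-$, the four states produce distinct deterministic pairs of consecutive observations. Thus every two-step emission matrix has least singular value at least one. Zhong et al. (2022) prove that an $S$-state POMDP whose $m$-step emission matrices have least singular value at least $\sigma$ is a $(\sigma/\sqrt S)$-generalized regular PSR with $m$-step tests. Here this gives regularity $1/2$.

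To earn the reward, the agent must still be in a plain state at step $H-1$. An $(H-3)$-memory policy then sees only blanks and $+$ actions, whichever sign was drawn. Its value is therefore at most $1/2$. ∎
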